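# Thresholds for exponentially slow convergence of the block Gibbs sampler for Bayesian linear mixed models with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abrahamsen and Hobert [*Bernoulli* **23** (2017) 459–478] proved geometric ergodicity of the block Gibbs sampler for the linear mixed model under conditions that do not involve the $N\times p$ matrix $X$. We ask when this can be strengthened to a polynomial rate for typical data. We take independent Gaussian predictors with $N/p\to c$, a fixed number of random factors whose design satisfies a mild size condition, fixed proper gamma priors, and an isotropic normal prior on the coefficients. The data come from the model, with coefficients whose variance is $\rho$ times their prior variance. For $c<1$ there is a sharp threshold at $\rho=1$. For every $\rho<1$, we construct a two-factor design and true variances for which the spectral gap is exponentially small in $N$. For $\rho\ge1$, the gap is at least an inverse polynomial for all designs and all true variances. The latter statement needs $p>N$: for every $c>1$, the gap is exponentially small if $\rho>2c+2\sqrt{c(c-1)}$, the error variance is small, and the random-effects design has rank $o(N)$. All bounds hold with probability tending to one.

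## 1. Introduction

Consider the linear mixed model with $r$ random factors,
$$Y=X\beta+\sum_{i=1}^r Z_iu_i+e .$$
Here $X$ is $N\times p$, $Z_i$ is $N\times q_i$ with $q_i\ge2$, and the vectors $u_i\sim \mathrm N(0,\lambda_{u_i}^{-1}I)$ and $e\sim\mathrm N(0,\lambda_e^{-1}I)$ are independent. Put $Z=(Z_1\ \cdots\ Z_r)$ and $q=\sum_i q_i$. We use the independent priors
$$\beta\sim \mathrm N_p(0,\tau I/p),\qquad \lambda_e\sim\mathrm{Gamma}(a_0,b_0),\qquad \lambda_{u_i}\sim\mathrm{Gamma}(a_i,b_i),$$
with all hyperparameters positive. The block Gibbs sampler alternates between the vector $\lambda$ of precisions and $\theta=(\beta,u_1,\dots,u_r)$.

A Markov chain with kernel $P$ and invariant law $\Pi$ is *geometrically ergodic* if, for some finite function $M$ and some $\gamma<1$,
$$\|P^m(v,\cdot)-\Pi\|_{\rm TV}\le M(v)\gamma^m,\qquad m\ge1. \tag{1}$$
The $\lambda$-marginal of the Gibbs chain is reversible, and we write $\mathrm{Gap}$ for its spectral gap. The infimum of those $\gamma$ for which (1) holds at almost every $v$ is $1-\mathrm{Gap}$ [23].

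Román and Hobert [24, 25] established (1) when $X$ has full column rank. Abrahamsen and Hobert [1] (hereafter A&H) removed every assumption on $X$. For proper priors, their Corollary 1 requires only
$$a_0>\tfrac12(\operatorname{rank}Z-N+2),\qquad \min_{1\le i\le r}\big(a_i+\tfrac{q_i}2\big)>\tfrac12(q-\operatorname{rank}Z)+1. \tag{2}$$
Neither $p/N$ nor the scale of the prior on $\beta$ appears in (2). Yet some scale must be chosen when $p>N$, because a flat prior is then unavailable, and the choice will rarely match the truth. We show that these two quantities determine how far the result of A&H can be made quantitative.

We let $N\to\infty$ with $r$, $\tau$, $a_i$ and $b_i$ fixed, and assume the following throughout.

* **(A1)** The entries of $X$ are independent standard normal variables, and $N/p\to c\in[0,\infty)$.
* **(A2)** The matrices $Z$ are non-random, and $q+\operatorname{tr}(Z^TZ)=O(N)$. We call such a sequence a *design*.
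* **(A3)** Given $X$, the data $y$ are drawn from the model with $\beta\sim\mathrm N_p(0,\rho\tau I/p)$, error variance $s_0^*$ and random-effect variances $s_1^*,\dots,s_r^*$. The numbers $\rho$ and $s_i^*$ are fixed and positive.

Condition (A2) holds for the incidence matrices of any $r$ factors without empty levels, whether crossed or nested, balanced or not. The prior overstates the signal if $\rho<1$ and understates it if $\rho>1$. The model is otherwise correct.

We abbreviate "with probability tending to one" to w.h.p. The sampler is *polynomially fast* if $\mathrm{Gap}\ge N^{-C}$ w.h.p. for some $C<\infty$. It is *exponentially slow* if $\mathrm{Gap}\le e^{-\varepsilon N}$ w.h.p. for some $\varepsilon>0$. The next two statements follow from Propositions 1–3 in Section 3.

**Corollary 1.** *Assume (A1)–(A3) with $c<1$.*

1. *If $\rho<1$, there are a two-factor incidence design and true variances for which (2) holds for all large $N$ and the sampler is exponentially slow.*
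2. *If $\rho\ge1$, the sampler is polynomially fast for every design and all true variances.*

Thus, with more predictors than observations, understating the signal by any fixed factor preserves a polynomial rate. Overstating it by a factor arbitrarily close to one can destroy that rate. The second threshold is at $p=N$, and the favourable side is $p>N$.

**Corollary 2.** *Assume (A1)–(A3) with $c\neq1$, and fix a design with $\operatorname{rank}Z=o(N)$. The sampler is polynomially fast for all $\rho\ge1$ and all true variances if and only if $c<1$. If $c>1$, it is exponentially slow for some $\rho>1$ and some true variances.*

The closest quantitative result that we know is due to Jin and Hobert [13]. For one random factor and a flat prior on $\beta$, they show that the rate tends to zero under conditions that include $p=O(q)$ and group sizes growing faster than $q^{2+\delta}$. Related upper bounds appear in [4, 21, 29]. None of these covers $p>N$, and recent extensions of A&H, such as [8], are qualitative. Polynomial slowdowns of related samplers are described in [2, 22].

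Variance-component posteriors are known to be multimodal for some data [11, 15], and free energy barriers have given MCMC lower bounds in nonlinear regression [5]. Estimation in mismatched high-dimensional Bayesian regression is studied in [6]. We know of no published result that locates either threshold above.

Section 2 describes the sampler, Section 3 contains the analysis, and Section 4 discusses its scope. The lemmas are proved in the Appendix.

## 2. The block Gibbs sampler

Rescaling $y$ by $\tau^{-1/2}$, and the $b_i$ and $s_i^*$ by $\tau^{-1}$, leaves the gap unchanged. **From now on, $\tau=1$.**

We work with the variances $s=(s_0,\dots,s_r)=(\lambda_e^{-1},\lambda_{u_1}^{-1},\dots,\lambda_{u_r}^{-1})$ and their logarithms $x_i=\log s_i$. Functions of $s$ are also regarded as functions of $x$. Put $Z_0=I$, $q_0=N$ and $u_0=y-X\beta-\sum_{i\ge1}Z_iu_i$, and define
$$K=XX^T/p,\qquad G_i=Z_iZ_i^T,\qquad D_s=\sum_{i=0}^r s_iG_i,\qquad V_s=K+D_s .$$
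By (A3), $y\mid X\sim\mathrm N(0,V_*)$, where $V_*=\rho K+D_{s^*}$.

Under the posterior, the precisions are independent given $\theta$, with
$$s_i^{-1}\mid\theta\sim\mathrm{Gamma}\big(a_i+q_i/2,\ b_i+\|u_i\|^2/2\big),\qquad 0\le i\le r. \tag{3}$$
Given $s$, the vector $\theta$ is normal, and Gaussian conditioning gives
$$\mathrm E[u_i\mid s]=s_iZ_i^TV_s^{-1}y,\qquad \operatorname{Var}[u_i\mid s]\preceq s_iI,\qquad 0\le i\le r. \tag{4}$$
Here $\preceq$ is the nonnegative definite order.

Let $\nu=\bigotimes_i\nu_i$ be the prior law of $x$. The density of $\nu_i$ is proportional to $\exp(-a_ix_i-b_ie^{-x_i})$. The posterior law of $x$ is
$$\pi(dx)=\mathcal Z^{-1}e^{-\ell(x)/2}\,\nu(dx),\qquad \ell(s)=\log\det V_s+y^TV_s^{-1}y .$$
From now on, $P$ denotes the kernel of the $x$-chain. It is self-adjoint and nonnegative on $L^2(\pi)$, and [16]
$$\mathrm{Gap}=\inf_\phi\frac{\mathrm E\,[\operatorname{Var}(\phi(x)\mid\theta)]}{\operatorname{Var}_\pi\phi}. \tag{5}$$
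The letters $C$ and $\varepsilon$ denote positive constants that do not depend on $N$ and may change from line to line.

## 3. Convergence analysis

Our main results are two constructions of slow chains and a converse.

**Proposition 1.** *Assume (A1) and (A3) with $c<1$, $\rho<1$ and $s_0^*<(1-\rho)(1-c)^2$. There are $s_1^*,s_2^*>0$ and a two-factor incidence design such that, for all positive $a_i$ and $b_i$, condition (2) holds for large $N$ and the sampler is exponentially slow.*

**Proposition 2.** *Assume (A1)–(A3) with $c>1$, $\rho>2c+2\sqrt{c(c-1)}$ and $\operatorname{rank}Z=o(N)$. If $s_0^*$ is smaller than a positive constant that depends only on $c$ and $\rho$, then the sampler is exponentially slow.*

**Proposition 3.** *Assume (A1)–(A3) with $c<1$ and $\rho\ge1$. Then the sampler is polynomially fast.*

Corollary 1 follows from Propositions 1 and 3, and Corollary 2 from Propositions 2 and 3. The proofs use five lemmas. The first turns a barrier in $\ell$ into a small gap.

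**Lemma 1.** *Fix points $x^a,x^b$ and a bounded Lipschitz function $\phi$ of $x$ that equals $1$ near $x^a$ and $0$ near $x^b$. If $\nabla\phi=0$ almost everywhere outside a set $\mathcal B$, then, for large $N$,*
$$\mathrm{Gap}\le CN^{r+1}\exp\Big\{-\tfrac12\Big[\inf_{\mathcal B}\ell-\max\{\ell(x^a),\ell(x^b)\}\Big]\Big\}.$$

The second identifies the limit of $\ell/N$. Suppose that $G_i=G_i'+G_i''$ for $1\le i\le r$, where:

* both summands are nonnegative definite, and $\operatorname{rank}(\sum_iG_i'')=o(N)$;
* the $G_i'$ commute, and their joint eigenvalues $k=(k_1,\dots,k_r)$ lie in a fixed finite set, with proportions converging to a law $H$.

Write $d=s_0+\sum_{i\geq1}s_ik_i$ and $d^*=s_0^*+\sum_{i\ge1}s_i^*k_i$. Let $\mathcal D=[0,\infty)^{r+1}$ if $c<1$, and $\mathcal D=(0,\infty)\times[0,\infty)^r$ otherwise. For $s\in\mathcal D$, the equation
$$\kappa+c\,\mathrm E_H\Big[\frac{\kappa}{d+\kappa}\Big]=1 \tag{6}$$
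has a unique solution $\kappa=\kappa(s)\in(0,1]$, and $\kappa\ge1-c$. Define the continuous function
$$F(s)=\mathrm E_H\Big[\log(d+\kappa)+\frac{d^*+\rho\kappa}{d+\kappa}\Big]+\frac{\kappa-1-\log\kappa}{c}. \tag{7}$$
When $c=0$, we have $\kappa=1$ and the last term is omitted.

**Lemma 2.** *In this setting, the following hold.*

1. *For each $s\in(0,\infty)^{r+1}$, $\ell(s)/N\to F(s)$ in probability.*
2. *For each compact $\mathcal B\subset\mathcal D$, $\inf_{\mathcal B}(\ell/N-F)\ge-o_P(1)$. If all $G_i'=0$, this also holds for $\mathcal B=\mathcal J\times[0,\infty)^r$ with $\mathcal J\subset(0,\infty)$ compact.*

We record one special case. When $H$ is the point mass at $0$, $F$ is a function $F_0$ of $s_0$ alone. Put $g=1/(s_0+\kappa)$, so that $g'<0$ and $\kappa g=1-s_0g=g/(1+cg)$. By (6), the function $L_0=\log(s_0+\kappa)+(\kappa-1-\log\kappa)/c$ has derivative $g$. Since $F_0=L_0+1+(s_0^*-s_0)g+(\rho-1)g/(1+cg)$, we obtain
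$$F_0'(s_0)=|g'|\,\big\{s_0-s_0^*-(\rho-1)\kappa^2\big\}. \tag{8}$$

The remaining lemmas serve Proposition 3.

**Lemma 3.** *Suppose that $\sup_s y^TV_s^{-1}y\le CN^2$, and let $\mathcal I$ be a fixed compact interval. Suppose that every $x$ can be joined to a common point by a continuous path along which $\ell\le\ell(x)+C\log N$ and, for each $i$, the $i$th coordinate stays in the convex hull of $\{x_i\}\cup\mathcal I$. Then $\mathrm{Gap}\ge N^{-C'}$ for large $N$, with $C'$ independent of $N$ and of the data.*

Define
$$T_s=\operatorname{tr}V_s^{-1},\qquad S_s=\operatorname{tr}(V_s^{-1}K),\qquad \chi(T)=\frac{T}{1+T/p},\qquad s(\delta)=s^*+(\delta,0,\dots,0).$$

**Lemma 4.** *If $c<1$, then w.h.p. $|S_s-\chi(T_s)|\le C\log N$ for all $s\in(0,\infty)^{r+1}$.*

**Lemma 5.** *If $c<1$ and $\rho\ge1$, the following holds w.h.p. For all $s\in(0,\infty)^{r+1}$, all $\delta\in[0,\rho-1]$, and all $s'$ on the segment from $s$ to $s(\delta)$,*
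$$\ell(s')-\ell(s)\le(\rho-1)(S_{s'}-S_s)-\delta\,(T_{s'}-T_s)+C\log N .$$

### Proof of Proposition 1

*Step 1: the design.* We will choose a large integer $M$ and then a small $\alpha>0$. Put $w=M^{-1/2}$ and $n=\lfloor\alpha N\rfloor$, and require $\alpha(3+wM)<1$. Split the observations into $n$ singletons, $n$ pairs, $\lfloor wn\rfloor$ groups of size $M$, and a remainder.

* Factor 1 has a level for each pair, a level for each group of size $M$, and one level for all other observations.
* Factor 2 has a level for each singleton, a level for each pair, and one level for all other observations.

Then $q_1=n+\lfloor wn\rfloor+1$, $q_2=2n+1$ and $\operatorname{rank}Z=2n+\lfloor wn\rfloor+1$. Hence $q-\operatorname{rank}Z=n+1$, and (2) holds for large $N$.

Let $G_i''$ be the rank-one contribution of the last level of factor $i$. Lemma 2 applies with
$$H=\big(1-\alpha(2+w)\big)\delta_{(0,0)}+\alpha H_1,\qquad H_1=\delta_{(0,1)}+\delta_{(2,2)}+w\,\delta_{(M,0)},$$
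where $\delta_k$ denotes a point mass.

*Step 2: expansion in $\alpha$.* Put $\kappa_0=1-c$, and write $(s_1,s_2)=\kappa_0t$ and $(s_1^*,s_2^*)=\kappa_0t^*$. We have $\kappa\ge\kappa_0>0$, and the $\kappa$-derivative of the left side of (6) is at least one. So $\kappa$ and $F$ are smooth in $(\alpha,s)$ up to the boundary. Uniformly on compact sets,
$$F(s)=F_0(s_0)+\alpha F_1(s_0,t)+O(\alpha^2), \tag{9}$$
with $F_1$ continuous.

At $\alpha=0$ and $s_0=0$ we have $\kappa=\kappa_0$. There the partial derivative of (7) in $\kappa$ is $-s_0^*/\kappa_0^2$, while (6) gives
$$\frac{\partial\kappa}{\partial\alpha}=c(2+w)-c\int\frac{H_1(dk)}{1+k\cdot t}.$$
(If $c=0$, then $\kappa$ is constant and these derivatives are not needed.) By the chain rule, $F_1(0,t)$ equals, up to a term free of $t$,
$$f(t)=\int\Big[\log(1+k\cdot t)+\frac{1-\eta+k\cdot t^*}{1+k\cdot t}\Big]H_1(dk),\qquad \eta=1-\rho-\frac{s_0^*}{\kappa_0^2}.$$
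The hypothesis on $s_0^*$ gives $\eta\in(0,1)$.

*Step 3: a barrier for $f$.* First take $t^*=(0,1)$. Let $h(v)=\log v+1/v-1$, which is nonnegative and vanishes only at $v=1$. After subtracting a constant, $f(t)=f_0(t)+wJ(Mt_1)$, where
$$f_0(t)=h\Big(\frac{1+t_2}{2-\eta}\Big)+h\Big(\frac{1+2t_1+2t_2}{3-\eta}\Big),\qquad J(z)=\log(1+z)-\frac{(1-\eta)z}{1+z}.$$
The function $J$ is strictly increasing on $[0,\infty)$, and $J(0)=0$.

The only zero of $f_0$ is $t^b=(\eta/2,\,1-\eta)$. So the minimum $m$ of $f_0$ on the half-line $\{t_1=0,\ t_2\ge0\}$ is positive. Let $t^a$ attain it. Choose $R>t_2^a$ with $h((1+R)/(2-\eta))>m$, so that $f>m$ wherever $t_2=R$. None of these choices involves $M$.

Since $f_0$ is Lipschitz on $[0,1]\times[0,R]$, we can fix $M>2/\eta$ so large that
$$f(1/M,t_2)\ge m-\frac CM+\frac{J(1)}{\sqrt M}>m\quad(0\le t_2\le R),\qquad f(t^b)\le\frac{\log(1+M)}{\sqrt M}<m=f(t^a).$$
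The rectangle $\mathcal R=[0,1/M]\times[0,R]$ contains $t^a$ but not $t^b$. On its two far sides, $t_1=1/M$ and $t_2=R$,
$$f>\max\{f(t^a),f(t^b)\}. \tag{10}$$
By compactness, (10) persists when $t^*=(t_1^*,1)$ with $t_1^*>0$ small. Fix such a $t^*$.

*Step 4: a barrier for $F$.* Choose $\bar s>0$ so small that $F_1(s_0,t)>\max\{F_1(0,t^a),F_1(0,t^b)\}$ whenever $s_0\le\bar s$ and $t$ is on a far side of $\mathcal R$. By (8), the bound $\kappa\ge\kappa_0$ and the hypothesis on $s_0^*$, the function $F_0$ is strictly increasing.

Let $U=[0,\bar s]\times\kappa_0\mathcal R$, $s^a=(0,\kappa_0t^a)$ and $s^b=(0,\kappa_0t^b)$. By (9), we can fix $\alpha$ so small that
$$F>\max\{F(s^a),F(s^b)\}$$
on all three far faces of $U$. By continuity, this remains true on a compact neighbourhood $\mathcal B$ of those faces in $\mathcal D$. It also remains true after $s^a$ and $s^b$ are moved slightly so that all their coordinates are positive.

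Take $\phi(s)=\max\{0,1-\operatorname{dist}(s,U)/\varepsilon\}$ with $\varepsilon$ small. This function is Lipschitz in $s$ and has bounded support, so it is Lipschitz in $x$. Its gradient vanishes outside $\mathcal B$. By Lemma 2, the bracket in Lemma 1 is w.h.p. at least a positive multiple of $N$. $\square$

### Proof of Proposition 2

Apply Lemma 2 with all $G_i'=0$, so that $F=F_0$. Equation (6) becomes $s_0=\kappa(c-1+\kappa)/(1-\kappa)$. Since $c>1$, this is an increasing bijection from $\kappa\in(0,1)$ to $s_0\in(0,\infty)$. Moreover,
$$\frac{s_0}{\kappa^2}=\frac{c-1}{\kappa}+\frac{c}{1-\kappa}.$$
The right side tends to infinity as $\kappa\to0$. Its minimum is $(\sqrt{c-1}+\sqrt c\,)^2$, which is less than $\rho-1$. Hence there are $0<v_1<v_2$, depending only on $c$ and $\rho$, such that $s_0-(\rho-1)\kappa^2$ is positive at $s_0=v_1$ and negative at $s_0=v_2$.

If $s_0^*$ is less than that positive value, then (8) gives $F_0'(v_1)>0>F_0'(v_2)$. So $F_0>\max\{F_0(v_1),F_0(v_2)\}$ on some nondegenerate compact interval $\mathcal J\subset(v_1,v_2)$. Let $\phi$ be a Lipschitz function of $s_0$ that equals $1$ to the left of $\mathcal J$ and $0$ to its right. Now apply Lemmas 1 and 2 with $s^a=(v_1,1,\dots,1)$, $s^b=(v_2,1,\dots,1)$ and $\mathcal B=\mathcal J\times[0,\infty)^r$. $\square$

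### Proof of Proposition 3

We work on the events of Lemmas 4 and 5 and of (16) in Appendix A. In particular, $K\succeq m_0I$ for a constant $m_0>0$, and $\|y\|^2\le N^2$. So the first hypothesis of Lemma 3 holds. We construct paths made of two segments in $s$-space.

*Step 1: reaching the line $\{s(\delta)\}$.* Given $s$, take $\delta=(\rho-1)\chi'(T_s)\in[0,\rho-1]$. Since $\chi$ is concave and $\rho\ge1$,
$$(\rho-1)\{\chi(T_{s'})-\chi(T_s)\}\le\delta\,(T_{s'}-T_s)\qquad\text{for all }s'.$$
This is the tangent bound familiar from majorization–minimization algorithms. With Lemmas 4 and 5, it gives $\ell(s')\le\ell(s)+C\log N$ along the whole segment from $s$ to $s(\delta)$.

*Step 2: the mean of $\ell$ has one well on that line.* For $\delta\in[0,\rho]$, write $V(\delta)$, $T$ and $S$ for the quantities at $s(\delta)$. Put $T_2=\operatorname{tr}V(\delta)^{-2}$ and $\hat\kappa=(1+T/p)^{-1}$. Then $\hat\kappa$ is bounded away from zero, and
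$$T'=-T_2,\qquad \hat\kappa'=\hat\kappa^2T_2/p,\qquad \chi(T)=\hat\kappa T,\qquad T/p=(1-\hat\kappa)/\hat\kappa .$$
Since $V_*=V(\delta)-\delta I+(\rho-1)K$, Lemma 4 gives
$$\mathrm E[\ell(s(\delta))\mid X]=N+\Phi(\delta)+O(\log N),\qquad \Phi=\log\det V(\delta)-\delta T+(\rho-1)\chi(T).$$
Differentiating,
$$\Phi'(\delta)=\hat\kappa^2T_2\,\{\psi(\delta)-(\rho-1)\},\qquad \psi=\frac{\delta}{\hat\kappa^{2}},\qquad \psi'=\frac{1-2\delta\hat\kappa T_2/p}{\hat\kappa^2}. \tag{11}$$

We claim that $\psi'\ge\varepsilon$ on $[0,\rho-1]$. The function $\delta T+S=N-\operatorname{tr}(V(\delta)^{-1}D_{s^*})$ is nondecreasing in $\delta$ and at most $N$. By Lemma 4 it is within $C\log N$ of $(\delta+\hat\kappa)T$. The latter function has first derivative $T-(\delta+\hat\kappa^2)T_2$ and second derivative $O(N)$. Comparing its values at $\delta$ and $\delta+N^{-1/2}$ gives the second of the bounds
$$(\delta+\hat\kappa)T\le N+o(N),\qquad(\delta+\hat\kappa^2)T_2\le T+o(N), \tag{12}$$
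both of which hold uniformly on $[0,\rho-1]$.

The first bound rearranges to $\delta(1-\hat\kappa)\le\hat\kappa^2-(1-c)\hat\kappa+o(1)$. Adding $\delta(1-\hat\kappa)\le\delta$ and using the second bound, we get
$$\frac{2\delta\hat\kappa T_2}{p}\le\frac{2\delta(1-\hat\kappa)}{\delta+\hat\kappa^2}+o(1)\le1-\frac{(1-c)\hat\kappa}{\delta+\hat\kappa^2}+o(1). \tag{13}$$
Because $c<1$, the claim follows.

Now $\psi(0)=0$ and $\psi(\delta)\ge\delta$, so $\psi(\delta_*)=\rho-1$ for some $\delta_*\in[0,\rho-1]$. Also $T_2(\delta)\ge(1+\rho/m_0)^{-2}T_2(0)$. Integrating (11) shows that, for $\delta\in[0,\rho-1]$ and $\delta'$ between $\delta$ and $\delta_*$,
$$\Phi(\delta')-\Phi(\delta)\le-\varepsilon\,T_2(0)(\delta-\delta')^2. \tag{14}$$

*Step 3: fluctuations on the line.* Let $A=V(\delta')^{-1}-V(\delta)^{-1}=(\delta-\delta')V(\delta)^{-1}V(\delta')^{-1}$. The matrices $V(\cdot)$ commute, and $V_*\preceq\rho V(0)$. So $V_*^{1/2}AV_*^{1/2}$ has bounded operator norm, and its Frobenius norm is at most $\rho|\delta-\delta'|T_2(0)^{1/2}$.

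Apply (17) of Appendix A, conditionally on $X$, on a polynomially fine grid of pairs $(\delta,\delta')$. Then w.h.p.
$$y^TAy-\operatorname{tr}(AV_*)\le C|\delta-\delta'|\sqrt{T_2(0)\log N}+C\log N \tag{15}$$
on the grid. Both sides have polynomially bounded Lipschitz constants, so (15) extends to all pairs after increasing $C$. Adding (14) and (15) and completing the square gives $\ell(s(\delta'))\le\ell(s(\delta))+C\log N$ for all $\delta'$ between $\delta$ and $\delta_*$.

The path $s\to s(\delta)\to s(\delta_*)$ therefore meets the requirements of Lemma 3. For $\mathcal I$, take any compact interval containing the logarithms of all coordinates of $s(0)$ and $s(\rho-1)$. $\square$

## 4. Discussion

The two slow regimes have different causes. When $p<N$ and the prior is too narrow, a strong signal can be explained either by coefficients that the prior considers implausible or by a large error variance. These explanations form separate wells. Inequality (13) is the step that excludes such a pair of wells when $p>N$.

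When $p>N$ and the prior is too wide, the term $K$ supplies too much variance. The likelihood would prefer a negative error variance, and is held at the boundary instead. In Proposition 1, the resulting misfit can be reduced by inflating a factor whose true variance is almost zero. The groups of size $M$ place a barrier on the way to that better fit. In both regimes the barrier has height of order $N$, so no fixed choice of the $a_i$ and $b_i$ removes it.

Our lower bounds concern the rate in (1). They do not say that every starting value is bad. The exponent in Proposition 3 is not optimized, and it depends on $r$ and the other fixed parameters. We have not treated $c=1$, non-Gaussian predictors or improper priors. We also leave open whether the constant in Proposition 2 is optimal, and whether one random factor could suffice in Proposition 1.

## Appendix A: Preliminary results

Standard bounds for Gaussian matrices [9] show that $\|K\|$ is bounded w.h.p., and that $\|K-I\|\to0$ in probability if $c=0$. Also $\mathrm E\|y\|^2=O(N)$ by (A2). If $c<1$, then w.h.p.
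$$m_0I\preceq K\preceq5I,\qquad\|y\|^2\le N^2,\qquad\text{where } m_0=(1-\sqrt c\,)^2/2. \tag{16}$$

We use the Hanson–Wright inequality [26] in the following form. If $z$ is standard normal, $B$ is symmetric and $\xi>0$, then with probability at least $1-2e^{-\xi}$,
$$|z^TBz-\operatorname{tr}B|\le C\big(\|B\|_F\sqrt\xi+\|B\|\,\xi\big). \tag{17}$$

The next lemma lets us take union bounds over all scales of $s$ at once, however ill-conditioned $Z$ may be.

**Lemma 6.** *Fix positive integers $j$ and $m$. Consider at most $N^3$ functions from $\Omega\subset\mathbb R^j$ to $[-N,N]$, each a ratio of polynomials of degree at most $3N$ whose denominator is positive on $\Omega$. There is a set $\Omega'\subset\Omega$ of at most $N^{C}$ points, with $C=C(j,m)$, such that each point of $\Omega$ has a partner in $\Omega'$ at which every function differs by at most $N^{-m}$.*

*Proof.* Warren's theorem [28], in the form given in [3], says that $n\ge j$ real polynomials of degree at most $D$ in $j$ variables realize at most $(8eDn/j)^j$ sign patterns in $\{-,0,+\}^n$. Apply it to the polynomials $Q_1-lN^{-m}Q_2$, where $Q_1/Q_2$ runs over the given functions and $l$ over the integers with $|l|\le N^{m+1}$. Choose one point for each pattern realized in $\Omega$. $\square$

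## Appendix B: Proof of Lemma 1

By (3), given $\theta$ the $x_i$ are independent and have log-concave densities. The gamma shapes are at least one, so each $x_i$ has conditional variance less than $2$.

A log-concave law on $\mathbb R$ has Poincaré constant at most $12$ times its variance [7], and Poincaré inequalities tensorize. Hence
$$\mathrm E[\operatorname{Var}(\phi\mid\theta)]\le24\int\|\nabla\phi\|^2d\pi\le C\mathcal Z^{-1}e^{-\inf_{\mathcal B}\ell/2}.$$

If $x\in x^a+[0,1/N]^{r+1}$, then $V_{s^a}\preceq V_s\preceq e^{1/N}V_{s^a}$, so $\ell(x)\le\ell(x^a)+1$. The same holds at $x^b$. Both cubes therefore have posterior mass at least
$$\varepsilon N^{-r-1}\mathcal Z^{-1}e^{-\max\{\ell(x^a),\ell(x^b)\}/2}.$$
For large $N$, $\phi=1$ on one cube and $\phi=0$ on the other, so $\operatorname{Var}_\pi\phi$ is at least half of this quantity. Now use (5). $\square$

## Appendix C: Proof of Lemma 2

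Define $D_s'$, $V_s'$ and $V_*'$ by using $G_i'$ in place of $G_i$ for $i\geq 1$. On compact subsets of $\mathcal D$, the eigenvalues of $V_s'$ are w.h.p. bounded above and away from zero.

The Marchenko–Pastur theorem with an additive deterministic matrix [18, 27] gives, for $s_0>0$,
$$N^{-1}\operatorname{tr}(V_s')^{-1}\to\mathrm E_H[1/(d+\kappa)]$$
in probability, with $\kappa$ as in (6). For $c=0$, this follows from $\|K-I\|\to0$.

Let $L(s)=\mathrm E_H\log(d+\kappa)+(\kappa-1-\log\kappa)/c$, with the same convention as in (7). For $c>0$, equation (6) makes this expression stationary in $\kappa$. So in all cases $\partial L/\partial s_i=\mathrm E_H[k_i/(d+\kappa)]$, where $k_0=1$. Both $L$ and $N^{-1}\log\det V_s'$ are $\log s_0+O(1/s_0)$ as $s_0\to\infty$. Integrating in $s_0$ therefore gives $N^{-1}\log\det V_s'\to L(s)$.

These functions are concave in $s$, so their gradients also converge at positive $s$. Since $V_*'=\rho(V_s'-D_s')+D_{s^*}'$, it follows that
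$$N^{-1}\big\{\log\det V_s'+\operatorname{tr}((V_s')^{-1}V_*')\big\}\to F(s). \tag{18}$$

Let $m=\operatorname{rank}(\sum_iG_i'')$, and let the columns of $R$ be an orthonormal basis of the null space of $\sum_iG_i''$. Put
$$\Pi_s=R(R^TV_sR)^{-1}R^T=R(R^TV_s'R)^{-1}R^T .$$
Then $V_s^{1/2}(V_s^{-1}-\Pi_s)V_s^{1/2}$ is an orthogonal projection of rank $m$, and the same holds with $V_s'$ in place of $V_s$. Consequently,
$$\ell(s)\ge\underline\ell(s):=\log\det V_s'+y^T\Pi_sy .$$

Given $X$, the vector $R^Ty$ has covariance $R^TV_*'R$, which has bounded norm. So $y^T\Pi_sy$ has conditional variance $O(N)$ and conditional mean $\operatorname{tr}((V_s')^{-1}V_*')+O(m)$. By (18), $\underline\ell(s)/N\to F(s)$ at every positive $s$.

On compact boxes in $\mathcal D$, the function $\underline\ell/N$ has Lipschitz constant $O_P(1)$, so the convergence is uniform there. If all $G_i'=0$, then $\underline\ell$ depends only on $s_0$. This proves part 2.

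For part 1, fix a positive $s$. Then $V_*\preceq CV_s$, so the nonnegative variable $y^T(V_s^{-1}-\Pi_s)y$ has conditional mean at most $Cm$. By (A2) and concavity of the logarithm,
$$0\le\log\det V_s-\log\det V_s'\le m\log(1+CN/m)=o(N),$$
where the bound is read as zero if $m=0$. Hence $\ell(s)-\underline\ell(s)=o_P(N)$. $\square$

## Appendix D: Proof of Lemma 3

The argument combines the overlap method for conductance [17] with the idea of bounding a gap by the height of paths [12]. Isoperimetry on the logarithmic scale is used for scale mixtures in [20].

Tile $\mathbb R^{r+1}$ by closed cubes of side $\zeta=N^{-4}$. We have $|\partial\ell/\partial x_i|\le N+y^TV_s^{-1}y=O(N^2)$, so $\ell$ varies by $o(1)$ on each cube.

The $x_i$-derivative of the log density of $\theta$ given $x$ is $(\|u_i\|^2-\mathrm E[\|u_i\|^2\mid s])/(2s_i)$. By (4), its mean absolute value is at most $q_i+y^TV_s^{-1}y=O(N^2)$. Thus, for large $N$,
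$$|P(x,\mathcal A)-P(x',\mathcal A)|\le1/8$$
for all measurable $\mathcal A$, whenever $x$ and $x'$ lie in equal or touching cubes.

Fix $\mathcal A$, and let
$$\mathcal F=\int_{\mathcal A}P(x,\mathcal A^c)\,\pi(dx)=\int_{\mathcal A^c}P(x,\mathcal A)\,\pi(dx).$$
Colour a cube black if $P(\cdot,\mathcal A)\ge1/2$ at its centre, and white otherwise. Call it a *border* cube if it touches a cube of the other colour. Then $P(x,\mathcal A)\ge3/8$ on black and border cubes, and $P(x,\mathcal A^c)\ge3/8$ on white and border cubes. Therefore
$$\pi(\mathcal A^c\cap\text{black})\le3\mathcal F,\qquad\pi(\mathcal A\cap\text{white})\le3\mathcal F,\qquad\pi(\text{border})\le6\mathcal F. \tag{19}$$

Suppose that the common endpoint of the paths lies in a white cube. The other case is symmetric. The path from any $x$ in a black cube meets some border cube $Q=\prod_iQ_i$. Then $e^{-\ell(x)/2}\le N^C\min_Qe^{-\ell/2}$, and $x\in\prod_iU_i$, where:

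* $U_i=\mathbb R$ if $Q_i$ meets $\mathcal I$;
* otherwise, $U_i$ is the half-line consisting of $Q_i$ and all points beyond it, as seen from $\mathcal I$.

We may enlarge $\mathcal I$ so that, outside it, the log density of each $\nu_i$ decreases away from $\mathcal I$ at rate at least $a_i/2$. Then $\nu_i(U_i)\le C\nu_i(Q_i)/\zeta$. In the first case this holds because $\nu_i(Q_i)\ge\varepsilon\zeta$, and in the second by summing a geometric series.

Summing over border cubes gives
$$\pi(\text{black})\le N^C(C/\zeta)^{r+1}\pi(\text{border}).$$
With (19), this yields $\min\{\pi(\mathcal A),\pi(\mathcal A^c)\}\le N^{C}\mathcal F$ for every $\mathcal A$. Cheeger's inequality [14] now gives $\mathrm{Gap}\ge N^{-2C}/8$. $\square$

## Appendix E: Proof of Lemma 4

We use Gaussian integration by parts and concentration, a standard method for resolvents of random matrices. Fix $s$ and drop it from the notation. Let $\mu$ be the smallest eigenvalue of $K$.

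As functions of $X$, the quantities $T$ and $S=N-\operatorname{tr}(V^{-1}D)$ have gradients $-2V^{-2}X/p$ and $2V^{-1}DV^{-1}X/p$. Using $K\preceq V$, $D\preceq V$ and $N\le p$, we get
$$\|\nabla T\|_F\le2\mu^{-3/2},\qquad\|\nabla S\|_F\le2\mu^{-1/2}.$$
By [10, Proposition 10.4], for $p-N\ge4$ and $t\ge1$,
$$\Pr\{\mu^{-1/2}\ge ept/(p-N+1)\}\le t^{-(p-N)}.$$
So the $L^k$ norms of both gradients are bounded, uniformly in $s$, for $k=O(\log N)$.

Pisier's inequality [19] states that $\|f-\mathrm Ef\|_{L^k}\le C\sqrt k\,\big\|\,\|\nabla f\|\,\big\|_{L^k}$ for a smooth function $f$ of a standard Gaussian vector. Hence $S$ and $T$ have bounded variances. By Markov's inequality with $k=\lceil j\log N\rceil$, each is within $C_j\sqrt{\log N}$ of its mean with probability at least $1-N^{-j}$, for any fixed $j$.

Integration by parts in $S=p^{-1}\sum_{a,b}X_{ab}(V^{-1}X)_{ab}$ gives
$$\mathrm ES=\mathrm ET-p^{-1}\mathrm E[TS]-p^{-1}\mathrm E\operatorname{tr}(V^{-2}K).$$
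The last term is $O(1)$, as is $\operatorname{Cov}(T,S)$. So $\mathrm ES=\chi(\mathrm ET)+O(1)$. Since $\chi$ is 1-Lipschitz, the asserted bound holds at each fixed $s$ with probability at least $1-2N^{-j}$.

Apply Lemma 6 with $m=3$ to the entries of the non-random matrix $(D_s+I)^{-1}$, and take a union bound over the resulting set. To pass to all $s$, use
$$V_s^{-1}-V_{s'}^{-1}=V_s^{-1}(D_s+I)\big[(D_s+I)^{-1}-(D_{s'}+I)^{-1}\big](D_{s'}+I)V_{s'}^{-1}.$$
On the event (16), the matrix $V_s^{-1}(D_s+I)=I+V_s^{-1}(I-K)$ has bounded norm. So $S$ and $T$ change by $o(1)$ when $s$ is replaced by its partner. $\square$

## Appendix F: Proof of Lemma 5

Condition on an $X$ that satisfies the bounds on $K$ in (16). Fix $s$, $\delta$ and $s'=(1-t)s+t\,s(\delta)$ with $t\in[0,1]$. Put
$$W=V_{s(\delta)},\qquad\Delta=V_*-W=(\rho-1)K-\delta I,\qquad A=V_s^{-1}-V_{s'}^{-1}.$$
The assertion to be proved is $\ell(s')-\ell(s)\le-\operatorname{tr}(A\Delta)+C\log N$.

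With $C_1=(\rho-1)/m_0$, we have $-C_1K\preceq\Delta\preceq C_1K$. Also, $K$ is dominated by each of $V_s$, $W$ and $V_*$.

Choose an orthogonal $O$ with $O^TW^{1/2}V_s^{-1}W^{1/2}O=\operatorname{diag}(\omega_j)$. Since $V_{s'}=(1-t)V_s+tW$, the corresponding matrix for $s'$ is $\operatorname{diag}(\omega_j')$, where $\omega_j'$ lies between $\omega_j$ and $1$. So $A_j=\omega_j-\omega_j'$ satisfies
$$-1<A_j<\omega_j,\qquad \omega_j/\omega_j'\le1+A_j.$$
The vector $z=O^TW^{-1/2}y$ is $\mathrm N(0,\Gamma)$, where
$$(1+C_1)^{-1}I\preceq\Gamma\preceq(1+C_1)I,\qquad|\Gamma_{jj}-1|\le C_1/\omega_j. \tag{20}$$
Moreover, $y^TAy=\sum_jA_jz_j^2$ and $\operatorname{tr}(A\Delta)=\sum_jA_j(\Gamma_{jj}-1)$.

Let $\Lambda(a)=\log(1+a)$ for $a\ge0$, and $\Lambda(a)=a-a^2/2$ for $-1\le a<0$. This function is 2-Lipschitz and dominates $\log(1+a)$. Hence
$$\ell(s')-\ell(s)+\operatorname{tr}(A\Delta)\le\Xi:=\operatorname{tr}\Lambda(W^{1/2}AW^{1/2})+\operatorname{tr}(A\Delta)-y^TAy .$$
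For a large constant $B$, let $\mathcal J=\{j:A_j>B\}$. By (20), $\Xi\le\Xi_1+\Xi_2$, where
$$\Xi_1=\sum_{j\notin\mathcal J}\{\Lambda(A_j)-A_j\}-\sum_{j\notin\mathcal J}A_j(z_j^2-\Gamma_{jj}),\qquad \Xi_2=\sum_{j\in\mathcal J}\{\log(1+A_j)+C_1-A_jz_j^2\}.$$

Put $\sigma^2=\sum_{j\notin\mathcal J}A_j^2$. The first sum in $\Xi_1$ is at most $-\sigma^2/(2+2B)$. By (17) and (20), with probability at least $1-2e^{-\xi}$,
$$\Xi_1\le-\frac{\sigma^2}{2+2B}+C\sigma\sqrt\xi+C\xi\le C'\xi .$$
For $\Xi_2$, the Gaussian Laplace transform and the lower bound on $\Gamma$ give
$$\mathrm E\,e^{\Xi_2/4}\le\prod_{j\in\mathcal J}e^{C_1/4}(1+A_j)^{1/4}\Big(1+\frac{A_j}{2(1+C_1)}\Big)^{-1/2}\le1,$$
provided that $B$ is large in terms of $C_1$. So $\Xi_2\le4\xi$ with probability at least $1-e^{-\xi}$. Altogether, $\Xi\le C\xi$ with probability at least $1-3e^{-\xi}$, where $C$ does not depend on $(s,t,\delta)$.

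It remains to make this bound uniform. The entries of $A$ are bounded rational functions of $(s,t,\delta)$, of degree at most $3N$. Apply Lemma 6 to these entries together with the function $\delta$. Taking $\xi$ to be a large multiple of $\log N$ gives $\Xi\le C\log N$ w.h.p. on the resulting finite set.

Given the data, $\Xi$ depends only on $(A,\delta)$. We have $m_0I\preceq W\preceq CNI$ and $\|A\|\le1/m_0$, and $\|y\|^2\le N^2$ w.h.p. By Weyl's inequality, the dependence of $\Xi$ on $(A,\delta)$ is therefore Lipschitz with a constant polynomial in $N$. If $m$ in Lemma 6 is chosen large enough, the bound extends to all $(s,t,\delta)$. $\square$
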